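# Linkings Determine the Number of Controllable Targets in a Structured Network up to a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact graph-theoretic conditions for target controllability are known only for special classes of networks, such as those with a diagonalizable system matrix. Here, we consider arbitrary linear time-invariant structured systems with independent parameters. We compare the largest number $\rho$ of target nodes that can be controlled together with the size $\lambda$ of a maximum linking in the dynamic graph, which is given by one maximum flow. It is known that $\rho\le\lambda$. We prove that $\lambda\le 3\rho^3$ for every network and that $\lambda\le\rho(\rho+1)/2$ for every acyclic network. We also show that a polynomial loss is unavoidable: there are arbitrarily large acyclic networks with one driver in which all $r$ targets are linked, yet fewer than $2r^{38/39}$ can be controlled together. The optimal exponent remains open.

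## I. Introduction

Structural controllability allows the controllability of a network to be decided from its graph alone [2]. In large networks, it is often enough to steer a subset of *target* nodes [3]. When even this is impossible, one would like to read from the graph how many of the targets can be steered.

This question has resisted an exact answer. Murota and Poljak [4] gave lower and upper bounds on that number and showed that their upper bound, the size of a maximum linking, need not be attained. Exact conditions were later found for single-driver trees [3] and undirected networks [5]. Montanari, Duan, and Motter [1] characterized target controllability by paths and dilations, assuming that the system matrix is diagonalizable or that all targets have self-edges. The generically diagonalizable case is also treated in [6]. These assumptions exclude acyclic networks with at least one edge between state nodes. For general networks, the available conditions are only necessary [7], [8] or only sufficient [9]. To our knowledge, none of them has been shown to approximate the number of controllable targets with a guarantee independent of the network size.

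In this letter, we remove the assumptions of [1] at a polynomial cost. For every structured system, we prove that the linking size is at most cubic in the number of controllable targets, and at most quadratic if the network is acyclic (Theorem 3). The necessary condition of [4] thereby becomes a quantitative sufficient condition. We then construct networks in which the linking size exceeds the number of controllable targets by a polynomial factor (Section IV), so that no constant or polylogarithmic factor would suffice. Our results are two-sided estimates, and we do not obtain an exact criterion for all networks.

## II. Preliminaries

Consider the system
$$\dot{\boldsymbol x}=A\boldsymbol x+B\boldsymbol u,\qquad \boldsymbol z=F\boldsymbol x, \tag{1}$$
with $n$ state variables, where $F$ selects $r$ distinct state variables. Its controllability matrix is $\mathcal C=[B\ \ AB\ \cdots\ A^{n-1}B]$. The vector $\boldsymbol z$ can be steered to any value if and only if $\operatorname{rank}(F\mathcal C)=r$.

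The system is *structured* if every entry of $A$ and $B$ is either a fixed zero or an independent parameter. We write
$$\rho=\text{generic rank of }F\mathcal C .$$
Thus $(A,B;F)$ is *target controllable* if and only if $\rho=r$. In general, $\rho$ is the size of a largest target controllable subset of the targets. A structured $F$ with an arbitrary pattern reduces to this setting by appending the states $\dot{\boldsymbol w}=F\boldsymbol x$ and targeting $\boldsymbol w$.

## III. Target Controllability of Arbitrary Networks

### A. Structured systems and graph theory

The graph $\mathcal G$ has state nodes $\mathcal X$, driver nodes $\mathcal U$, and target nodes $\mathcal T\subseteq\mathcal X$. We put $\mathcal V=\mathcal X\cup\mathcal U$. There is an edge $i\to v$ whenever the entry $(v,i)$ of $[A\ \ B]$ is a parameter. A node is *accessible* if it can be reached from a driver. Deleting inaccessible nodes does not change $\rho$. A set of state nodes has a *dilation* if it has fewer predecessors than elements.

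**Theorem 1** [1, Th. 2]. *Suppose that each column of $B$ has one nonzero entry, and that $A$ is diagonalizable or every target has a self-edge. Then $\rho=r$ if and only if all targets are accessible and no set of targets has a dilation in the subgraph formed by the paths from drivers to targets.*

We read diagonalizability in the generic sense, as in [6].

**Definition 1.** A walk ending at a target *occupies* the pair $(v,t)$ if it is at node $v$ with $t$ edges still to go. Walks are *independent* if no two occupy the same pair. The *linking size* $\lambda$ is the largest number of independent walks of length at most $n$ from drivers to targets.

Independent walks are node-disjoint paths in the dynamic graph, whose nodes are the pairs $(v,t)$. Hence $\lambda$ is computed by one maximum flow.

**Theorem 2** [4]. *Every structured system satisfies $\rho\le\lambda$.*

Indeed, by Menger's theorem some $\lambda$ pairs meet all these walks, and $F\mathcal C$ factors through them.

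**Example 1.** Simpler graph quantities can be arbitrarily far from $\rho$.

First, let a driver feed a hub, from which $r$ disjoint paths of length two lead to the targets. The path and dilation conditions of Theorem 1 hold, but $\rho=1$.

Second, let a driver feed the first node of a path $v_1\to\cdots\to v_r$, and let the $i$th target have edges from $v_i$ and $v_1$. Then $\rho=r$, as one sees by keeping only the edge from $v_i$. Yet all targets have the same distance from the driver, and disjoint stems and cycles cover only one of them. The distance condition and the stem–cycle condition (see [9]) therefore certify only one target.

### B. Two-sided bounds

Our main result shows that the linking size cannot fail in this way. Let $\phi$ be the least number of nodes meeting all cycles of $\mathcal G$, including self-edges.

**Theorem 3.** *Every structured system $(A,B;F)$ satisfies*
$$\rho\le\lambda\le\big(1+\min\{\phi,2\rho\}\big)\rho^2\le3\rho^3. \tag{2}$$
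*If $\mathcal G$ is acyclic, then $\lambda\le\rho(\rho+1)/2$.*

*Proof.* See Appendix. ∎

**Corollary 1.** *For every structured system and every $k\ge1$, either some $k$ targets form a target controllable set, or at most $3(k-1)^3$ pairs $(v,t)$ meet all driver-to-target walks of length at most $n$.*

*Proof.* If $\rho\le k-1$, apply (2) and Menger's theorem. ∎

**Remark 1.** Unlike the results in [1], [3], [5], [6], Theorem 3 places no restriction on $A$ or $B$, and the bound $3\rho^3$ depends on neither $n$ nor $r$. Evaluating $F\mathcal C$ at random parameters gives $\rho$ with high probability, but it gives no graph-theoretic reason for a low rank. Corollary 1 shows that a low rank always comes with a small cut.

A complementary estimate connects these bounds with Theorem 1. Let $\lambda_m$ be the largest number of independent walks to targets, each of which either has length $m$ or is shorter and starts at a driver.

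**Proposition 1.** *Suppose that all nodes are accessible and that, generically, the Jordan blocks of $A$ at eigenvalue zero have size at most $m$, where $m\ge1$. Then $\rho\le\lambda\le\lambda_m\le(m^2+m-1)\rho$.*

*Proof.* Truncating walks gives $\lambda\le\lambda_m$. By Lemma 1(a) in the Appendix, a vector $c$ with $cF\mathcal C=0$ satisfies $cFA^k=0$ for large $k$, and hence $cFA^m=0$. Therefore
$$\rho=\operatorname{rank}F[B\ \cdots\ A^{m-1}B\ \ A^m]. \tag{3}$$

Take $\lambda_m$ independent walks. Two of them *conflict* if they visit a common node at times $t\ne t'$ with $\{t,t'\}\ne\{0,m\}$. Each walk conflicts with at most $m^2+m-2$ others, so there is a conflict-free subfamily of size at least $\lambda_m/(m^2+m-1)$. Its walks share no node at two times that are both less than $m$, or both positive.

For every state node visited by this subfamily at a time less than $m$, give weight one to the edge by which it is entered at the least such time. Give weight zero to all other edges. Tracing the retained edges backward from the target of a chosen walk uses only edges of that walk. The trace either reaches a driver or continues for $m$ steps, and it ends at a node that the walk visits at a positive time. The chosen targets thus give distinct unit rows in (3). ∎

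For $m=1$, we obtain $\rho=\lambda=\lambda_1$, the size of a maximum matching of targets to predecessors. By Hall's theorem, this is the known diagonalizable case of Theorem 1.

### C. Duality

Let $\mathcal O$ be the observability matrix of a structured pair $(C,A)$. Applied to $(A^{\mathsf T},C^{\mathsf T};F)$, Theorem 3 bounds the generic rank of $\mathcal OF^{\mathsf T}$ on both sides in terms of independent walks from targets to sensors. This rank is the largest number of targets whose initial values can be recovered when all other initial values are known. Target observability in the sense of [1] is stronger, because it assumes no such knowledge.

## IV. A Polynomial Gap

We now show that the linking size can overestimate $\rho$ by a polynomial factor. The construction uses two filters in series. Exchanging them leaves the transfer function unchanged, but it reveals a bottleneck that the original graph does not have.

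**Theorem 4.** *For every integer $s\ge1$, there is an acyclic structured system with one driver, $r=\binom{25s}{5s}2^{20s}$ targets, and $O(r^3)$ nodes such that*
$$\lambda=r\qquad\text{and}\qquad\rho\le 2^{1-s}r<2r^{38/39}.$$

*Proof.* Put $N=25s$, $k=2^s$, $L=3^N$, and $\Omega=\{-1,0,1\}^N$. The map $\psi(w)=\sum_i w_i3^{i-1}$ is additive. On $\Omega$, it is injective and satisfies $|\psi|<L/2$. We use the estimate
$$\sum_{j\le h}\binom{5h}{j}\le4^h(5/4)^{5h}<13^h\qquad(h\ge1). \tag{4}$$

Fix a set $J$ of $5s$ coordinates. Since $32^s/13^s>k$, the greedy Gilbert argument [10] and (4) give $0/1$ words $w_1,\dots,w_k$, supported in $J$, with pairwise Hamming distances greater than $s$. Partition the $2^{20s}$ words of $\Omega$ whose zero set is exactly $J$ into groups $\Gamma=\{c_1,\dots,c_k\}$. Doing this for all $J$ gives $r/k$ groups.

*The network.* The driver feeds one hub. For each group $\Gamma$, add two nodes $v_\Gamma,v'_\Gamma$ and $k$ targets. For $a=1,\dots,k$, add three paths with new interior nodes:

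1. a path of length $L-\psi(w_a)$ from the hub to $v_\Gamma$;
2. a path of length $L+\psi(c_a)$ from $v_\Gamma$ to $v'_\Gamma$;
3. a path of length $L+\psi(w_a)$ from $v'_\Gamma$ to the $a$th target.

Since $L<2^{40s}\le r^2$, the network has $O(r^3)$ nodes.

*The linking.* Route the $a$th target of $\Gamma$ along the three paths with index $a$. This walk visits $v'_\Gamma$, $v_\Gamma$, and the hub at the respective times
$$L+\psi(w_a),\qquad 2L+\psi(w_a+c_a),\qquad 3L+\psi(c_a).$$
The words $w_a$ are distinct, and so are the words $w_a+c_a\in\Omega$. Hence the first two times are distinct within a group. The last time is distinct over all $r$ targets. The walks are therefore independent, and $\lambda=r$.

*The rank.* Identify a row of $F\mathcal C$ with its generating polynomial in $z$. Up to a nonzero scalar and a common power of $z$, the row of the $a$th target of $\Gamma$ is
$$\sum_{b}\alpha_bz^{\psi(w_a-w_b)}\,g_\Gamma(z),\qquad g_\Gamma(z)=\sum_d\beta_dz^{\psi(c_d)},$$
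where $\alpha_b$ and $\beta_d$ are the path weights in this group. The summand $b=a$ is a multiple of $g_\Gamma$. For $b\ne a$, the word $c_d+w_a-w_b$ lies in $\Omega$ and has fewer than $4s$ zeros. All rows thus lie in the span of the $r/k$ polynomials $g_\Gamma$ and the monomials $z^{\psi(w)}$, where $w\in\Omega$ has fewer than $4s$ zeros.

The number of words with $j$ zeros is $\nu_j=\binom Nj2^{N-j}$. We have $\nu_{5s}=r$ and $\nu_{j-1}/\nu_j=2j/(N-j+1)<1/2$ for $j\le5s$. Hence $\sum_{j<4s}\nu_j\le2^{-s}r$, which gives $\rho\le2^{1-s}r$. Finally, (4) gives $r<13^{5s}2^{20s}<2^{39s}$, so $2^s>r^{1/39}$. ∎

**Remark 2.** The counterexample in [4] shows that $\rho<\lambda$ is possible. Theorem 4 shows that the fraction of controllable targets can tend to zero polynomially fast, even when all targets are linked.

## V. Conclusion

Without any assumption on the system matrix, one maximum flow determines the number of controllable targets up to a polynomial. Let $\alpha^*$ be the supremum of the exponents $\alpha$ for which $\rho\ge c\lambda^\alpha$ holds in all networks with some constant $c>0$. Theorems 3 and 4 give $1/3\le\alpha^*\le38/39$, and the lower bound improves to $1/2$ for acyclic networks. We do not know the value of $\alpha^*$, or whether cycles affect it.

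## Appendix: Proof of Theorem 3

By Theorem 2, only the upper bounds on $\lambda$ remain. We prove them for walks of arbitrary length, so we may assume that all nodes are accessible and that $\rho\ge1$.

The proof has two main steps. We first rewrite the equations so that at most $2\rho$ nodes meet all relevant cycles of nonzero length. We then move a linking backward toward the drivers, discarding paths only when a rank decreases.

Matchings, potentials, and transcendence degrees are standard tools for structured matrices [11]. Our use of derivatives is related to the first-order argument behind the comparison of commutative and noncommutative rank for linear matrices [12].

### A. Algebraic setting

Let $D$ be a diagonal matrix of new indeterminates, and put
$$Q=D-zA,\qquad P=[\,Q\ \ {-zB}\,].$$
The rows of $P$ are indexed by $\mathcal X$ and its columns by $\mathcal V$. After absorbing signs, each entry is a sum of *terms* $a_ez^{\ell_e}$ with independent indeterminates $a_e$. Here $\ell_e=0$ for the terms of $D$, and $\ell_e=1$ otherwise.

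Let $\mathbb K$ be the field generated over $\mathbb Q$ by the $a_e$. Spans and dimensions are over $\mathbb K$ unless stated otherwise. A vector is *Laurent* if its entries lie in $\mathbb K[z,z^{-1}]$. Vectors are rows, and $\mathbf 1_v$ is a unit vector. A vector $c\in\mathbb K^{\mathcal T}$ is padded with zeros or restricted to fit the columns of the matrix at hand.

Accessibility gives the following property.

**(S)** Every nonempty set $R$ of rows has terms in at least $|R|+1$ columns.

These are the diagonal columns and the column of a predecessor outside $R$.

A *matching* $M$ is a set of terms of $Q$, one in each row and each column. Let $\mu(v)$ be its term in column $v$. We define a network $\mathcal G_M$ on $\mathcal V$ as follows. Every other term $e$ of $P$ in the row of $\mu(v)$, lying in column $i$, gives an edge $i\to v$ with
$$\text{length }\ \tau_e=\ell_e-\ell_{\mu(v)},\qquad\text{weight }\ b_e=-a_e/a_{\mu(v)}.$$
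These weights are algebraically independent. The diagonal matching gives $\mathcal G$ with all lengths equal to one. Every node is accessible in $\mathcal G_M$, since otherwise the rows matched to the inaccessible nodes would violate (S).

Let $\xi_v$ be the class of $\mathbf 1_v$ in $\mathbb K(z)^{\mathcal V}$ modulo the $\mathbb K(z)$-row space of $P$. The driver classes form a basis over $\mathbb K(z)$. For every $M$ and every $v\in\mathcal X$,
$$\xi_v=\sum_{e:\,i\to v}b_ez^{\tau_e}\xi_i. \tag{5}$$
In the driver basis, $\xi_v$ is row $v$ of $\sum_{k\ge0}z^{k+1}(D^{-1}A)^kD^{-1}B$, and it is nonzero by accessibility. The pair $(D^{-1}A,D^{-1}B)$ is again generic. Hence
$$W=\operatorname{span}\{\xi_v:v\in\mathcal T\}$$
has dimension $\rho$, and $Y=\{c\in\mathbb K^{\mathcal T}:\sum_v c_v\xi_v=0\}$ has codimension $\rho$. Each $c\in Y$ equals $yP$ for a unique $y$, namely $y=cQ^{-1}$.

**Lemma 1.**

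(a) *For $c\in Y$, the vector $y$ is Laurent.*

(b) *For each row $j$, the space $\{y_j:c\in Y\}$ has dimension at most $\rho$.*

(c) *Let $\Sigma\subseteq\mathcal X$ and $\pi:\Sigma\to\mathbb Z$. Suppose that $\Sigma$ is strongly connected by edges $i\to v$ of $\mathcal G_M$ with $\tau_e=\pi_v-\pi_i$. Then vectors $z^t\xi_v$, $v\in\Sigma$, with pairwise distinct values of $t+\pi_v$ are linearly independent.*

*Proof.* (a) This is the classical fact that nonzero modes are generically controllable [2], [11]. A pole of $y$ at $z_0\ne0$ would give $\eta\ne0$ with $\eta P(z_0)=0$ over the algebraic closure of $\mathbb K$. Let $R$ be the support of $\eta$, and scale one entry to one. By (S), at least $|R|+1$ column equations each express an indeterminate of that column through the others, $z_0$, and $\eta$. The quantities $z_0$ and $\eta$ contribute only $|R|$ generators. This contradicts the algebraic independence of the $a_e$.

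(b) Differentiate $c=yP$ with respect to $D_{jj}$. This gives $\partial c=(\partial y)P+y_j\mathbf 1_j$, so $y_j\xi_j\in W$. Since $\xi_j\ne0$, the claim follows.

(c) Take a path from a driver $u$ to its first node in $\Sigma$. From that node, take an out-tree spanning $\Sigma$ that uses the stated edges. Give these edges weight one and all others weight zero. The system (5) then has determinant one, and $\xi_v=z^{L+\pi_v}\xi_u$ on $\Sigma$ for some constant $L$. The vectors are independent at this specialization. After clearing the determinant, their coefficient matrix is polynomial in the weights, so they are independent generically. ∎

### B. Breaking the cycles

Call a set $E$ of terms *admissible* if it is contained in a matching. Let $Q_E$ be the nonsingular matrix obtained from $Q$ by deleting the rows and columns of $E$, and put
$$Y_E=\{c\in\mathbb K^{\mathcal T}:cQ_E^{-1}\text{ is Laurent}\}.$$
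By Lemma 1(a), $Y_\emptyset\supseteq Y$.

We will let one indeterminate tend to a rational number or to infinity. An object is *bounded* if all its coefficients have finite limits. The limits of the bounded vectors in a subspace of $\mathbb K^{\mathcal T}$ span a space of the same dimension.

**Lemma 2.**

(a) *Let $H$ be a bounded square Laurent matrix with nonsingular limit. If $y$ is Laurent and $yH$ is bounded, then $y$ is bounded.*

(b) *Let $E\cup\{e\}$ be admissible, with $e\notin E$ in row $j$, and let $a_e\to\infty$. If $c\in Y_E$ is bounded, then $\lim c\in Y_{E\cup\{e\}}$, and the $j$th entry of $cQ_E^{-1}$ tends to zero.*

*Proof.* (a) Otherwise, rescaling $y$ would give a nonzero limit in the left kernel of $\lim H$.

(b) Divide row $j$ of $Q_E$ by $a_e$. In the limit, this row has the single entry $z^{\ell_e}$, so the limit matrix is nonsingular. By (a), the vector $y=cQ_E^{-1}$, with $y_j$ replaced by $a_ey_j$, is bounded. Hence $y_j\to0$. Passing to the limit and omitting the column of $e$ proves the other assertion. ∎

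Call $(M,\mathcal S)$, with $\mathcal S\subseteq\mathcal X$, *balanced* if every cycle of $\mathcal G_M-\mathcal S$ that can reach a target in $\mathcal G_M-\mathcal S$ has length zero.

**Lemma 3.** *There is a balanced pair with $|\mathcal S|\le2\rho$.*

*Proof.* A *static system* consists of a set $\mathcal H$ of terms and, for some columns $q\in\mathcal X$, the equations
$$\sum_{e\in\mathcal H\text{ in column }q}a_e\,\eta_{\operatorname{row}(e)}=\epsilon_qc_q. \tag{6}$$
Here $\epsilon_q\in\{0,1\}$, and $\epsilon_q=0$ for $q\notin\mathcal T$. We require that the unknowns $\eta_j$ be uniquely determined whenever a solution exists. Let $Z$ be the space of $c\in\mathbb K^{\mathcal T}$ for which a solution exists.

We maintain an admissible set $E$ and a static system, both initially empty. Put
$$k=\operatorname{codim}Z,\qquad d=\operatorname{codim}(Y_E\cap Z).$$
Then $2d-k\ge d$, and initially $2d-k\le2\rho$. We show that, if $d>0$, the quantity $2d-k$ can be decreased while adding at most one term to $E$.

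*Case 1: $k=0$.* Choose a matching $M\supseteq E$ that minimizes $\sum_{e\in M}\ell_e$. Consider the subgraph of $\mathcal G_M$ on the columns of $Q_E$. Switching $M$ along a cycle of this subgraph gives another matching containing $E$, and it changes the sum by the length of the cycle. Hence there is no negative cycle.

Let $V$ be the set of nodes that can reach a target in this subgraph. Let $\omega_v$ be the least length of such a walk from $v$. An edge $i\to v$ within $V$ satisfies $\tau_e+\omega_v\ge\omega_i$. Call it *tight* if equality holds.

For $y=cQ_E^{-1}$, let $\hat y_v$ be the entry of $y$ in the row of $\mu(v)$, multiplied by the term $\mu(v)$. Then $\hat y$ vanishes outside $V$, and
$$\hat y_i-\sum_{e:\,i\to v}b_ez^{\tau_e}\hat y_v=c_i\qquad(i\in V). \tag{7}$$
If all cycles in $V$ had length zero, the determinant of (7) would be independent of $z$, giving $d=0$. Thus some cycle has positive length and contains a nontight edge $e$. Let $j$ be the row of $e$. Switching along this cycle shows that $E\cup\{e\}$ is admissible.

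Multiply equation $i$ of (7) by $z^{-\omega_i}$, and use the unknowns $z^{-\omega_v}\hat y_v$. Since $\omega_i\le0$ at targets, all coefficients become polynomial in $z$. At $z=0$, after dividing the unknowns by $a_{\mu(v)}$, we obtain a square nonsingular system (6). Its terms are the matched and tight terms in $V$, and $\epsilon_i=1$ exactly at the targets with $\omega_i=0$.

In this system, $\eta_j(c)$ is the coefficient of a fixed power of $z$ in $y_j$. This functional does not involve $a_e$. It is nonzero, because a path of tight edges joins every node of $V$ to a target with $\omega=0$.

Impose $\eta_j=0$, and take the result as the new static system. It has $k=1$. By Lemma 2(b), the limits of $Y_E$ as $a_e\to\infty$ lie in $Y_{E\cup\{e\}}\cap Z$. Adding $e$ to $E$ therefore does not increase $d$, and $2d-k$ decreases.

*Case 2: $k\ge1$.* Delete the unknowns that vanish identically on $Z$, together with their terms, and then delete the equations that read $0=0$. This does not change $Z$.

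Extend $E$ to a matching $M$. The equations $q$ with $\mu(q)\in\mathcal H$ have linearly independent left-hand sides, since these terms lie in distinct rows and columns. Extend them to a basis of all left-hand sides. As $k\ge1$, some equation $q$ lies outside this basis. Then $\mu(q)\notin\mathcal H$, and deleting equation $q$ preserves uniqueness.

Put $E'=E\cup\{\mu(q)\}$. The space $Z$ does not involve $a_{\mu(q)}$, so
$$\operatorname{codim}(Y_{E'}\cap Z)\le d.$$
This is trivial if $E'=E$, and it follows from Lemma 2(b) otherwise.

Let $Z'\supseteq Z$ be the space obtained by deleting equation $q$, so that $\operatorname{codim}Z'\ge k-1$. Put $Z^*=Y_{E'}\cap Z'$. The space $Z^*$ and the functionals $\eta_j$ on it are defined without the indeterminates of column $q$.

- Suppose that $Z^*\not\subseteq Z$. Pass to $E'$ and delete equation $q$. Then $d$ decreases by at least one and $k$ by at most one, so $2d-k$ decreases.
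- Suppose that $Z^*\subseteq Z$, so that equation $q$ holds on $Z^*$. Then $\epsilon_q=0$, since otherwise $\mathbf 1_q\in Z^*$ would violate it. The equation therefore contains a term, say in row $j$. Evaluate it on a basis of $Z^*$ that is free of the indeterminates of column $q$. Their independence forces $\eta_j=0$ on $Z^*$. Pass to $E'$, keep equation $q$, and impose $\eta_j=0$. Then $k$ increases by one and $d$ does not increase.

After at most $2\rho$ steps, we reach $d=0$. Thus $Y_E=\mathbb K^{\mathcal T}$ with $|E|\le2\rho$. Let $\mathcal S$ be the set of columns of $E$, and let $M\supseteq E$ be any matching.

Suppose that $\mathcal G_M-\mathcal S$ has a cycle of length $L\ne0$ and a path from it to a target $v$. We may assume that the path meets the cycle only at its first node. One indeterminate at a time, substitute $1$ for the matched terms, $-1$ for the edges of the cycle and path, and $0$ for all others. The final determinant of $Q_E$ is a monomial times $1-z^L$, so all intermediate matrices are nonsingular. By Lemma 2(a), $\mathbf 1_vQ_E^{-1}$ remains Laurent. However, one of its final entries is a monomial divided by $1-z^L$. This contradiction shows that $(M,\mathcal S)$ is balanced. ∎

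### C. Moving the linking backward

**Lemma 4.** *If $(M,\mathcal S)$ is balanced, then $\lambda\le(1+|\mathcal S|)\rho^2$. If $\mathcal G$ is acyclic, then $\lambda\le\rho(\rho+1)/2$.*

*Proof.* Form $\mathcal G^+$ from $\mathcal G_M$ by deleting the edges entering $\mathcal S$ and keeping only the nodes that can still reach a target. All its cycles have length zero. Call the nodes of $\mathcal U\cup\mathcal S$ *sources*.

Let $P^+$ be $P$ without the rows matched to $\mathcal S$. Define $\xi_v^+$ and $W^+$ from $P^+$ as before. The source classes now form a basis over $\mathbb K(z)$, and (5) holds for $\xi^+$ at all other nodes. The natural map $\xi_v^+\mapsto\xi_v$ sends $W^+$ onto $W$.

A vector $c\in Y$ lies in the row space of $P^+$ whenever $y$ vanishes in the deleted rows. Lemma 1(b) therefore gives
$$\dim W^+\le(1+|\mathcal S|)\rho. \tag{8}$$

*Step 1: transferring the linking.* Consider the dynamic graph of $\mathcal G^+$, with an edge $(i,t+\tau_e)\to(v,t)$ for each edge $e:i\to v$ and each $t\in\mathbb Z$. Only finitely many pairs can reach $\mathcal T\times\{0\}$. Let $\lambda^+$ be the largest number of disjoint paths from source pairs to $\mathcal T\times\{0\}$. We claim that $\lambda\le\lambda^+$.

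By Menger's theorem, a set $X$ of $\lambda^+$ pairs meets all such paths. Let $R$ be the set of pairs having a path to $\mathcal T\times\{0\}$ that avoids $X$. It contains no source pair. The set $R\cup X$ contains $\mathcal T\times\{0\}$ and all predecessors of $R$.

For $(v,t)\in R$, let $j$ be the row of $\mu(v)$, and put $t'=t-\ell_{\mu(v)}$. The pairs $(j,t')$ form a set $R'$ with $|R'|=|R|$. Every monomial $z^{t''}\mathbf 1_i$ of the shifted row $z^{t'}P_j$ has $(i,t'')\in R\cup X$. In terms of the original graph, this says that $R\cup X$ contains $(j,t')$, and contains $(i,t'+1)$ for every edge $i\to j$ of $\mathcal G$.

Trace a driver-to-target walk of $\mathcal G$ backward. It starts in $R\cup X$ and stays there as long as it is in $R'$. Since $R'$ contains no driver pair, the walk meets $(R\cup X)\setminus R'$. This set has $\lambda^+$ elements, which proves the claim.

*Step 2: elimination.* Fix $\lambda^+$ disjoint paths. Assign to each the vector $z^t\xi_v^+$ of its endpoint $(v,t)$, and let $U\subseteq W^+$ be the span of these vectors. We process the strongly connected components of $\mathcal G^+$ other than the sources, each after all components downstream of it. Paths will be shortened or discarded, so that none ends in a processed component and $U$ never grows.

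Let $\Sigma$ be the next component. Since its cycles have length zero, there is a potential $\pi$ with $\tau_e=\pi_v-\pi_i$ on its internal edges $i\to v$. Call $t+\pi_v$ the *level* of $(v,t)$. The level is constant along a path inside $\Sigma$.

Fix a level. For $v\in\Sigma$, let $\zeta_v$ be the vector of the pair over $v$ at this level. For an edge $e$ entering $\Sigma$, let $\zeta_e$ be the vector of the pair from which $e$ enters this level. Solving (5) inside $\Sigma$ gives
$$\zeta_v=\sum_{e\text{ entering }\Sigma}g_{ve}\,b_e\,\zeta_e. \tag{9}$$
Here $g_{ve}$ is the entry $(v,\operatorname{head}(e))$ of $(I-A_\Sigma)^{-1}$, and $A_\Sigma$ is the matrix of internal weights.

Each path ending in $\Sigma$ enters it through one edge $e$. If the corresponding $\zeta_e$ lies in $U$, shorten the path so that it ends just before $e$. Otherwise, discard it. Do this at all levels, and let $U'\subseteq U$ be the span of the resulting endpoint vectors.

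No remaining endpoint lies in $\Sigma$ or downstream of it. Thus, in the source basis, these vectors do not involve $a_e$ for any edge $e$ entering $\Sigma$. Consequently, $U'$ is closed under $\partial/\partial a_e$.

We claim that at most $\dim U-\dim U'$ paths are discarded at each level. Let the paths discarded at one level end at $v_1,\dots,v_h$ and enter through $e_1,\dots,e_h$. Their parts in $\Sigma$ are node-disjoint. Giving these parts weight one and all other internal edges weight zero turns $(g_{v_ie_j})$ into the identity matrix. Hence $(g_{v_ie_j})$ is nonsingular.

Suppose that $\sum_i\kappa_i\zeta_{v_i}\in U'$ with $\kappa_i\in\mathbb K$. Differentiating with respect to $a_{e_j}$ and using (9) gives
$$\sum_i(\partial\kappa_i)\zeta_{v_i}+(\partial b_{e_j})\Big(\sum_i\kappa_ig_{v_ie_j}\Big)\zeta_{e_j}\in U'.$$
The first sum lies in $U$, whereas $\zeta_{e_j}\notin U$ and $\partial b_{e_j}\ne0$. Thus $\sum_i\kappa_ig_{v_ie_j}=0$ for every $j$, and all $\kappa_i$ vanish. The vectors $\zeta_{v_i}\in U$ are therefore independent modulo $U'$, which proves the claim.

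Now choose one endpoint from each level of $\Sigma$ at which a path ends. The images of their vectors lie in $W$ and are independent by Lemma 1(c). Hence there are at most $\min\{\rho,\dim U\}$ such levels. Processing $\Sigma$ thus discards at most $\rho(\dim U-\dim U')$ paths.

*Step 3: counting.* After all components are processed, the surviving paths end at distinct source pairs. Their vectors are independent, so their number is the final dimension of $U$. Summing over the components and using (8) gives
$$\lambda\le\lambda^+\le\rho\dim W^+\le(1+|\mathcal S|)\rho^2.$$

If $\mathcal G$ is acyclic, take the diagonal matching and $\mathcal S=\emptyset$. Every component is then a single node, with at most one path per level. A step that discards paths lowers $\dim U$ and discards at most $\dim U$ of them. Including the survivors, we obtain $\lambda\le\rho+(\rho-1)+\cdots+1$. ∎

The diagonal matching, together with $\phi$ nodes meeting all cycles, is a balanced pair. Lemma 3 provides another with $|\mathcal S|\le2\rho$. Applying Lemma 4 to the one with smaller $\mathcal S$ proves Theorem 3. ∎
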